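# Almost All Local Minima of $k$-means Are Pure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means objective is non-convex, and the algorithms used to minimize it stop at local minima. Qian, Zhang and Chen proved that, for well-separated mixtures, every local minimum of the *population* objective retains part of the true clustering. They proposed extending this result to finite samples.

We show that the finite-sample objective behaves in the opposite way. Fix any spherical mixture of $k$ Gaussians in dimension $d\ge 2k^2$, however well separated, and let the sample size $n$ grow. With probability tending to one there are $n^{(k-1)d/2+O(k^2)}$ local minima, and all but a polynomially small fraction of them are asymptotically independent of the true labels. The same holds for the local optima of Hartigan's algorithm. For two Gaussians, the number of local minima has exact order $n^{(d-2)/2}$. For general densities, we give an asymptotically exact formula for the expected number of local minima near a critical manifold of the population objective. The signs of the Hessian eigenvalues do not enter this formula.

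## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent samples from a density $f$. The $k$-means method looks for centers $\beta=(\beta_1,\dots,\beta_k)\in\mathbb R^{d\times k}$ that minimize
$$G_n(\beta)=\sum_{l=1}^n\min_{i\in[k]}|X_l-\beta_i|^2 .$$
Lloyd's algorithm and its relatives return a local minimum of $G_n$, and experiments find a great many such minima [1]. How many are there, and what do they look like?

Qian, Zhang and Chen [2] answered the second question for the population objective
$$G(\beta)=\int\min_{i\in[k]}|x-\beta_i|^2f(x)\,dx .$$
For a well-separated mixture, a local minimum of $G$ consists of groups of centers that share one true cluster, single centers that cover several true clusters, and almost-empty cells. Many-fit-many configurations do not occur. The first open direction listed in [2] is the passage from $G$ to $G_n$.

Since $G_n/n$ converges to $G$, one might expect the description to survive when $n$ is large. In this paper we answer both questions for $G_n$, and find that the description fails for almost every local minimum.

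### 1.1 Main Contributions

**Structure of a typical local minimum.** Our main result needs no assumption on the weights of the true clusters, and holds at every separation.

**Theorem (Informal).** *Fix a spherical mixture of $k\ge2$ Gaussians in dimension $d\ge2k^2$, and let $n\to\infty$. With probability tending to one, $G_n$ has $n^{(k-1)d/2+O(k^2)}$ local minima. In all but a vanishing fraction of them, each fitted cluster contains the true clusters in the same proportions as the whole sample does, up to a vanishing error.*

Theorem 1 gives the precise statement. It also allows the numbers of fitted and true centers to differ. For two Gaussians in dimension $d\ge5$, it gives order $n^{(d-2)/2}$ local minima, almost all of which cut both true clusters in half.

**A counting formula.** Theorem 2 applies to general densities. Near a nondegenerate $m$-dimensional manifold of critical points of $G$, the expected number of local minima of $G_n$ is asymptotic to an explicit multiple of $n^{m/2}$. Near a nondegenerate isolated critical point it tends to $1/|\det(I-J)|$, where $J$ is the Jacobian of the population Lloyd map.

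The count is therefore governed by the dimension of a critical set, whether or not that set is stable. Theorem 1 requires two further facts. First, the largest critical sets of a Gaussian mixture are exactly orthogonal to the signal. Second, the expected number of minima is attained, up to constants, with high probability. We prove the latter by showing that a certain Gaussian local time is almost surely positive.

### 1.2 Related Work

The population theory of [2] has been extended to the mixture likelihood [3] and used to design algorithms [4]. Finite-sample guarantees for $k$-means mostly concern the global minimizer [5] or the trajectory of Lloyd's algorithm [6, 7]. Counting Voronoi partitions bounds the number of local minima by $n^{O(kd)}$ [8]. We know of no earlier asymptotic count in fixed dimension.

The closest results are those of Silva-Sánchez and Lederman [9] and Lederman et al. [10]. They show that almost every partition is a fixed point of Lloyd's algorithm when the noise is large and $d$ is much larger than $n$. In a regime of this kind, Hartigan's algorithm has no incorrect fixed point [10]. We study the classical regime, in which the model is fixed and $n\to\infty$. Here neither a large separation nor Hartigan's rule removes the uninformative minima. Neither do moves of boundedly many points, such as those studied in [11].

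For smooth losses with nondegenerate critical points, the empirical and population landscapes match [12]. Non-smooth losses can acquire additional empirical minima [13]. Wang, Díaz and Jiang [14] recently showed, using Kac–Rice formulas, that benign population landscapes need not transfer in non-smooth optimization. The factor $1/|\det(I-J)|$ has a deterministic precursor in the work of Domokos, Lángi and Szabó [15] on equilibria of finely discretized surfaces.

Our proof uses classical tools: a Kac–Rice identity, local limit theorems, and the second-moment construction of local times [16]. The multiscale argument is modeled on the dichotomy between extinction and growth in branching processes. The Laplacian of Gaussian interface areas in Lemma 1 is also central in the work of Milman and Neeman [17].

## 2 Problem Setup

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. Positive constants $c,C$ may depend on the model but not on $n$. We write $A_n=\Theta_P(a_n)$ if both $A_n/a_n$ and $a_n/A_n$ are asymptotically bounded in probability.

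### 2.1 Gaussian Mixture

Except in Theorem 2, $f$ is the density of $\sum_{s=1}^{k_*}w_s\,\mathcal N(\beta^*_s,\sigma^2I)$, with $k_*\ge2$ distinct centers and positive weights. We fit $k\ge2$ centers. After translating and scaling, we may assume that
$$\sigma=1,\qquad \sum_sw_s\beta_s^*=0 .$$
The *signal space* is $\mathcal S=\operatorname{span}\{\beta^*_s\}$. Put $q=\dim\mathcal S\le k_*-1$ and $D=d-q$. The matrix $\Sigma_*=\sum_sw_s\beta_s^*\beta_s^{*\top}$ is positive definite on $\mathcal S$ and vanishes on $\mathcal S^\perp$.

### 2.2 Voronoi Sets and Local Minima

Let $\mathcal V_i(\beta)$ be the Voronoi set of $\beta_i$, let $\pi_i(\beta)$ be its probability, and let $\partial_{ij}=\mathcal V_i\cap\mathcal V_j$. Let $\Omega$ be the open set of $\beta$ with distinct centers and all $\pi_i>0$.

By a *local minimum* we mean a local minimum of $G_n$ with distinct centers, each of which is nearest to some data point. Equivalently, no data point lies on a Voronoi boundary, and each center is the mean of the data in its Voronoi set. To see this, note that $G_n$ is a minimum of convex quadratics, one for each labelling of the data. At a local minimum every active quadratic is stationary, so a data point $x\in\partial_{ij}$ would force $\beta_i=x=\beta_j$. The converse is immediate.

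We write $N_n(U)$ for the number of local minima in $U\subseteq\mathbb R^{d\times k}$, and $N_n$ for their total number.

**Definition 1.** A local minimum is *$\nu$-optimal* if its within-cluster sum of squares cannot be lowered by reassigning at most $\nu$ points and recomputing the means.

Every local minimum is $0$-optimal. The case $\nu=1$ is Hartigan's stopping rule.

**Definition 2.** A local minimum $\beta$ is *$\varepsilon$-uninformative* if, for all $i$ and $s$:

- $|\Pi_{\mathcal S}\beta_i|\le\varepsilon$; and
- the fraction of the samples from component $s$ that fall in $\mathcal V_i$ is within $\varepsilon$ of the fraction of all samples that fall in $\mathcal V_i$.

### 2.3 Model Parameters

Let $\mu_k$ be the expected maximum of $k$ independent standard normal variables, and put $a=k\mu_k/(k-1)$. Consider the regular simplices orthogonal to the signal,
$$\mathcal M=\big\{\beta:\ \beta_i\in\mathcal S^\perp,\ \ \langle\beta_i,\beta_j\rangle=a^2(\delta_{ij}-1/k)\ \text{ for all }i,j\big\}.$$
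Define
$$m=(k-1)\Big(D-\frac k2\Big),\qquad d_0=(k+1)q+\frac{k(k+3)}2-3 .$$
For $d\ge d_0$, the set $\mathcal M$ is one orbit of the orthogonal group of $\mathcal S^\perp$. It is a compact manifold of dimension $m$, and we write $T_\beta$ for its tangent space at $\beta$. If $k_*=k$, then $d_0\le 2k^2$. If $k_*=k=2$, then $d_0=5$ and $m=d-2$.

## 3 Main Results

### 3.1 Gaussian Mixture Model

**Theorem 1 (Almost all local minima are uninformative).** *Fix a Gaussian mixture, integers $k\ge2$ and $\nu\ge0$, and $\varepsilon>0$. Suppose that $d\ge d_0$. The following hold as $n\to\infty$.*

1. ***(Abundance)*** *Every sufficiently small neighborhood of $\mathcal M$ contains $\Theta_P(n^{m/2})$ local minima that are $\nu$-optimal.*
2. ***(Total number)*** *We have $N_n=O_P(n^{(k-1)(d+1)/2})$. If $k=2$, then $N_n=\Theta_P(n^{m/2})$.*
3. ***(Typical structure)*** *Among all $\nu$-optimal local minima, the fraction that are not $\varepsilon$-uninformative is*
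$$O_P\big(n^{-(d-d_0+1)/2}\big).$$

The proof is in Section 6.

At a point of $\mathcal M$, each fitted cluster takes a $1/k$ share of each true cluster. This is the extreme case of a many-fit-many configuration. For two Gaussians, both fitted centers lie within $\sigma$ of the midpoint of the true centers. The theorem of [2] excludes this for $G$ once the separation is large.

**Tightness of the exponents.** The exponents in parts 1 and 2 differ by $(k-1)(q+1+k/2)/2$, which does not depend on $d$. Thus the coefficient $(k-1)/2$ of $d$ is exact for every $k$. We do not claim that $d_0$ is optimal.

### 3.2 General Densities

Put $g=-\frac12\nabla G$ and $H=\frac12\nabla^2G$. Let $\Gamma(\beta)$ be the block-diagonal matrix with blocks $\pi_i\operatorname{Cov}(X\mid X\in\mathcal V_i)$. We write $\det'$ for the product of the nonzero eigenvalues.

**Theorem 2 (Counting formula).** *Let $f$ be any density with $f(x)\le Ce^{-c|x|}$.*

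1. *For each compact $\mathcal K\subset\Omega$ there are constants such that, for all Borel $U\subseteq\mathcal K$,*
$$\mathbb E N_n(U)\le Cn^{kd/2}\int_Ue^{-cn|g(\beta)|^2}\,d\beta .$$
2. *Let $\mathcal C\subset\Omega$ be a smooth compact $j$-dimensional manifold, without boundary, of critical points of $G$. Suppose that $G$ is $C^2$ near $\mathcal C$, and that $\ker H(\beta)$ is the tangent space of $\mathcal C$ at each $\beta\in\mathcal C$. Then, for every sufficiently small neighborhood $U$ of $\mathcal C$,*
$$\mathbb EN_n(U)\sim\Big(\frac n{2\pi}\Big)^{j/2}\int_{\mathcal C}\frac{\prod_i\pi_i(\beta)^d}{|\det'H(\beta)|\,\sqrt{\det\big(\Gamma(\beta)|_{\ker H(\beta)}\big)}}\,d\beta .$$

The proof is in Appendix A.

The population Lloyd map sends $\beta_i$ to $\beta_i+g_i/\pi_i$, so for $j=0$ the limit is $1/|\det(I-J)|$. As an example, take the uniform distribution on $[0,1]$. The Lloyd map acts on the cell boundaries by $b_i\mapsto(b_{i-1}+2b_i+b_{i+1})/4$, which gives $\det(I-J)=k/4^{k-1}$. Hence the expected number of local minima near the equally spaced solution tends to $4^{k-1}/k$.

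## 4 Implications and Connections

**Algorithmic implications.** On $\mathcal M$ we have $G=d+\operatorname{tr}\Sigma_*-a^2(k-1)/k$, whereas $\min G\le d$ when $k\ge k_*$. The minima in part 1 of Theorem 1 can thus be worse than the optimum by an arbitrarily large factor. Consequently, no recovery guarantee can rest only on the fact that Lloyd's or Hartigan's algorithm has stopped. The theorem counts minima and does not measure their basins of attraction, so it is consistent with guarantees that follow a trajectory, such as [6, 7].

**Connection to dimension reduction.** The polynomial growth comes from the directions in $\mathcal S^\perp$, and projecting the data onto $\mathcal S$ removes them. If the projected objective has only nondegenerate critical points, Theorem 2 shows that the expected number of its local minima in any compact subset of $\Omega$ stays bounded. This is a benefit of projection that persists even when $n\gg d$.

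## 5 Preliminary Properties of the $k$-means Objective

### 5.1 First and Second Derivatives

Let $\psi_\beta(x)$ be the $d\times k$ matrix whose $i$-th column is $(x-\beta_i)\mathbf 1\{x\in\mathcal V_i(\beta)\}$. Then $g(\beta)=\mathbb E\psi_\beta(X)$ on $\Omega$. We put $S_n(\beta)=\sum_l\psi_\beta(X_l)$.

For a Gaussian mixture, $G$ is $C^2$ on $\Omega$, and Pollard's formula [5] reads
$$\langle v,Hv\rangle=\sum_i\pi_i|v_i|^2-\sum_{i<j}\frac1{|\beta_i-\beta_j|}\int_{\partial_{ij}}\big(\langle v_i,x-\beta_i\rangle-\langle v_j,x-\beta_j\rangle\big)^2f .\tag{1}$$
Integrals over $\partial_{ij}$ are with respect to $(d-1)$-dimensional measure.

### 5.2 Critical Points of $G$

Let $\omega_{ij}=|\beta_i-\beta_j|^{-1}\int_{\partial_{ij}}f$, and define the symmetric $k\times k$ matrix
$$B(\beta)=\operatorname{diag}(\pi)-\sum_{i<j}\omega_{ij}(e_i-e_j)(e_i-e_j)^\top .$$
It is continuous on $\Omega$ and satisfies $B\mathbf 1=\pi$.

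**Lemma 1 (Rank one forces orthogonality to the signal).** *For $\beta\in\Omega$ we have $\Pi_{\mathcal S^\perp}g=-\Pi_{\mathcal S^\perp}\beta B$ and $g\mathbf 1=-\beta\pi$. If $g(\beta)=0$ and $\operatorname{rank}B(\beta)\le1$, then every $\beta_i$ lies in $\mathcal S^\perp$.*

*Proof.* The density $f_s$ of component $s$ satisfies $(x-\beta_s^*)f_s=-\nabla f_s$. The divergence theorem on each $\mathcal V_i$ gives
$$g=b-\beta B,\qquad b_i=\sum_sw_s\,\mathbb P(\beta_s^*+Z\in\mathcal V_i)\,\beta_s^*\in\mathcal S,$$
where $Z\sim\mathcal N(0,I)$. This proves the first identity. The second follows from $\mathbb EX=0$.

Now suppose that $g=0$ and $\operatorname{rank}B\le1$. Symmetry and $B\mathbf 1=\pi$ give $B=\pi\pi^\top$. Since $\beta\pi=0$, we get $b=0$. Let $\kappa(x)$ denote the center nearest to $x$. Using $\sum_sw_s\beta_s^*=0$,
$$0=\sum_i\langle b_i,\beta_i\rangle=\sum_sw_s\,\mathbb E\big\langle\beta_s^*,\ \kappa(Z+\beta_s^*)-\kappa(Z)\big\rangle .$$
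The map $\kappa$ is the gradient of the convex function $\max_i(\langle\beta_i,x\rangle-|\beta_i|^2/2)$, so every integrand is nonnegative. Each integrand therefore vanishes almost everywhere. In other words, $\langle\beta_s^*,\kappa(\cdot)\rangle$ is almost everywhere invariant under translation by $\beta_s^*$.

Along any ray in the direction $\beta_s^*$, this function eventually equals $\max_i\langle\beta^*_s,\beta_i\rangle$. Hence it is constant almost everywhere, and $\langle\beta_s^*,\beta_i\rangle$ does not depend on $i$. Since $\beta\pi=0$, the common value is zero. ∎

**Lemma 2 (Nondegeneracy).** *Every $\beta\in\mathcal M$ is a critical point of $G$, and $\ker H(\beta)=T_\beta$.*

**Lemma 3 (Confinement).** *There is a compact set $\mathcal K\subset\Omega$ that contains all local minima with probability tending to one.*

These two lemmas are proved in Appendices B and C.

## 6 Proof of Theorem 1

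Assume $d\ge d_0$, and put
$$m'=kq+(k-2)(D+2)=m-(d-d_0+1).$$
We derive the theorem from an upper bound and a lower bound.

**Proposition 1 (Upper bounds).** *Let $\mathcal K\subset\Omega$ be compact. Then $\mathbb EN_n(\mathcal K)\le Cn^{(k-1)(d+1)/2}$. If $\mathcal K$ contains no critical point of $G$ with all its centers in $\mathcal S^\perp$, then $\mathbb EN_n(\mathcal K)\le Cn^{m'/2}$.*

**Proposition 2 (Lower bound).** *Fix $\nu\ge0$, $\delta>0$ and a neighborhood $U$ of $\mathcal M$. There is $c>0$ such that, for all large $n$, with probability at least $1-\delta$ the set $U$ contains at least $cn^{m/2}$ local minima that are $\nu$-optimal.*

Part 1 of Theorem 1 follows from Proposition 2, together with Theorem 2, Lemma 2 and Markov's inequality.

For part 3, take $\mathcal K$ from Lemma 3. Suppose that $\beta\in\mathcal K$ and $\max_i|\Pi_{\mathcal S}\beta_i|<\varepsilon'$. Translation by $\beta^*_s$ moves each bisector by $O(\varepsilon')$, so all components give $\mathcal V_i$ the same probability up to $O(\varepsilon')$. For small $\varepsilon'$, the uniform law of large numbers shows that, with probability tending to one, all such local minima are $\varepsilon$-uninformative. By Proposition 1, the rest of $\mathcal K$ contains $O_P(n^{m'/2})$ local minima. Dividing by the lower bound in Proposition 2 proves part 3.

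The first bound in part 2 follows from Proposition 1 and Lemma 3. If $k=2$, a critical point with centers in $\mathcal S^\perp$ lies on a line through the origin, because $\beta\pi=0$. It is then a stationary two-point quantizer of $\mathcal N(0,1)$. This quantizer is unique [18], so the critical point lies in $\mathcal M$. By Proposition 1, only $O_P(n^{m'/2})$ local minima lie outside a neighborhood of $\mathcal M$, which completes part 2.

### 6.1 Proof of Proposition 1

Suppose that $|g|\ge c\operatorname{dist}(\cdot,\mathcal Z)$ on $\mathcal K$, where $\mathcal Z$ is a real algebraic set of dimension $j$. Within a fixed ball, the $t$-neighborhood of $\mathcal Z$ has volume $O(t^{kd-j})$. Part 1 of Theorem 2 then gives $\mathbb EN_n(\mathcal K)\le Cn^{j/2}$.

Since $g\mathbf 1=-\beta\pi$, we can always take $\mathcal Z=\{\operatorname{rank}\beta\le k-1\}$. This set has dimension $(k-1)(d+1)$.

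For the second bound, take $\mathcal Z=\{\operatorname{rank}\Pi_{\mathcal S^\perp}\beta\le k-2\}$, which has dimension $m'$. Let $\sigma_2$ be the second largest singular value of $B$. By Lemma 1 and compactness, $|g|+\sigma_2\ge c$ on $\mathcal K$. If $P_2$ projects onto the top two singular directions of $B$, then
$$|g|\ge|\Pi_{\mathcal S^\perp}\beta B|\ge\sigma_2|\Pi_{\mathcal S^\perp}\beta P_2|\ge\sigma_2\operatorname{dist}(\beta,\mathcal Z).$$
At each point of $\mathcal K$, either $\sigma_2$ or $|g|$ is bounded below. Since $\mathcal K$ is bounded, both cases give $|g|\ge c\operatorname{dist}(\beta,\mathcal Z)$. ∎

### 6.2 Proof of Proposition 2

**Proof strategy.** We look for trial centers within $O(n^{-1/2})$ of $\mathcal M$ with two properties: the relevant part of $S_n$ is $O(1)$, and no data point lies within order $1/n$ of a Voronoi boundary. Each such configuration yields a local minimum. We show that the rescaled volume of these configurations is controlled by a Gaussian local time, and that this local time is positive.

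**Key quantities.** For $u\in\mathbb R^{d\times k}$ near $\mathcal M$, define
$$N_u=\{\lambda u+y\mathbf 1^\top:\ \lambda\in\mathbb R,\ y\perp u_i-u_j\text{ for all }i,j\},\qquad E_u=N_u^\perp .$$
The space $E_u$ has dimension $p=(k-1)(d+1)-1$. For $\beta\in\mathcal M$,
$$\xi\in N_\beta\iff\langle\xi_i,x-\beta_i\rangle=\langle\xi_j,x-\beta_j\rangle\ \text{ on }\partial_{ij},\text{ for all }i<j.\tag{2}$$
Indeed, the right side says that $\xi_i-\xi_j$ is parallel to $\beta_i-\beta_j$ and that $\langle\xi_i,\beta_i\rangle=\langle\xi_j,\beta_j\rangle$. By affine independence, the first condition gives $\xi_i=\lambda\beta_i+y$. The second then gives $y\perp\beta_i-\beta_j$.

By (1) and (2), $H$ acts on $N_\beta$ as $I/k$. Lemma 2 therefore gives an orthogonal splitting $E_\beta=T_\beta\oplus F_\beta$, where $H$ maps $F_\beta$ invertibly to itself.

Let $R_\beta=(\mathcal S+\operatorname{span}\{\beta_i\})^\perp$, which has dimension $D-k+1$. Every matrix with columns in $R_\beta$ lies in $T_\beta+N_\beta$. Hence the columns of every element of $F_\beta$ are orthogonal to $R_\beta$.

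For a second configuration $u'$, define $Y=Y(\beta,u')$ by $Y_i=\Pi_{R_\beta}(u_i'-u_k')$. Thus $Y_k=0$, and we regard $Y$ as an element of $R_\beta^{k-1}$. With $h=k(k-1)-1$, put
$$\Psi_j(Y)=|Y|^{-(j-h)/2}\Big(\min_{i\ne i'}|Y_i-Y_{i'}|\Big)^{-h/2}.$$
This function is homogeneous of degree $-j/2$. The assumption $d\ge d_0$ implies
$$h/2<D-k+1,\qquad m/2\le p/2<(k-1)(D-k+1).$$
Therefore $\Psi_m$ and $\Psi_p$ are locally integrable. Note also that $\beta'\mapsto Y(\beta,\beta')$ is a submersion of $\mathcal M$ near $\beta$.

The next lemma, proved in Section 6.3, supplies all the variance lower bounds we need.

**Lemma 4 (Two-point estimate).** *There are $R_0,r_0,\delta_0>0$ with the following property. Let $\beta\in\mathcal M$ and $0<r\le r_0$. Let $u\in\beta+F_\beta$ and $u'$ both lie within $\delta_0r$ of $\beta$. For $\xi\in E_u$ and $\xi'\in E_{u'}$, put $\Lambda=\langle\xi,\psi_u\rangle+\langle\xi',\psi_{u'}\rangle$ and*
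$$\mathcal E_r(\xi,\xi')=r^{-d}\int_{|x|\le R_0}\int_{|x'-x|\le r}\big(\Lambda(x)-\Lambda(x')\big)^2\,dx'\,dx .$$
*Then, with $Y=Y(\beta,u')$:*

1. *$\mathcal E_r(\xi,0)\ge cr|\xi|^2$.*
2. *The determinant of the quadratic form $\mathcal E_r$ on $E_u\times E_{u'}$ is at least $cr^p\Psi_p(Y)^{-2}$.*
3. *If $u=\beta$ and $u'\in\mathcal M$, its determinant on $T_\beta\times T_{u'}$ is at least $cr^m\Psi_m(Y)^{-2}$.*

Let $\Xi$ be the centered Gaussian field on $\mathcal M$ with the covariance of $\Pi_{E_\beta}\psi_\beta(X)$. Its increments have variance $O(|\beta-\beta'|)$, so we may take it continuous. Put $V(\beta)=\Pi_{T_\beta}\Xi(\beta)$.

Fix a small $\lambda_0>0$, and a radial Schwartz probability density $\chi$ on $\mathbb R^p$ whose Fourier transform is supported in the ball of radius $\lambda_0$. Put $\chi_\eta(y)=\eta^{-p}\chi(y/\eta)$, and let $\bar\chi_\eta$ be its $m$-dimensional marginal. The following result is proved in Section 6.4.

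**Proposition 3 (Positive local time).** *As $\eta\to0$, the variables $L_\eta=\int_{\mathcal M}\bar\chi_\eta(V(\beta))\,d\beta$ converge in $L^2$ to a limit $L$, and $L>0$ almost surely.*

We now prove Proposition 2. We use three constants $K,K',\gamma$, which will be chosen in this order. Let
$$\mathcal P=\{v=(\beta,z):\ \beta\in\mathcal M,\ z\in F_\beta,\ |z|\le K\},$$
with the measure $dv=dz\,d\beta$. For $v\in\mathcal P$, define
$$u=u_n(v)=\beta+\frac z{\sqrt n},\qquad W_n(v)=\frac1{\sqrt n}\,\Pi_{E_u}S_n(u).$$
Let $\mathcal A_n(v)$ be the event that no data point lies in
$$\Big\{x:\ \big|\,|x-u_i|^2-|x-u_j|^2\big|\le\gamma(1+|x|^2)/n\ \text{ for some }i\ne j\Big\}.\tag{3}$$
The set (3) has probability at most $C\gamma/n$, so $\mathbb P(\mathcal A_n(v))\ge c_\gamma>0$ for large $n$. Call $v$ *good* if $\mathcal A_n(v)$ holds and $\sqrt n|W_n(v)|\le K'$.

**Step 1 (Good parameters give local minima).** Let $n_i$ be the number of data points in $\mathcal V_i(u)$. By Donsker's theorem for VC classes [19], there is an event of probability at least $1-\delta/3$ on which, uniformly over $\mathcal P$,
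$$S_n(u)=O(\sqrt n),\qquad n_i=n/k+O(\sqrt n).$$
We work on this event. The implied constants do not depend on $\gamma$.

The means of the $k$ cells are $\hat\beta=u+(k/n)S_n(u)+O(1/n)$. If $v$ is good, it follows that
$$\hat\beta_i=(1+\lambda)u_i+y+O(1/n),\tag{4}$$
where $y\perp u_i-u_j$ and $|\lambda|+|y|=O(n^{-1/2})$. Since $|u_i|^2-|u_j|^2=O(n^{-1/2})$, we obtain
$$|x-\hat\beta_j|^2-|x-\hat\beta_i|^2=(1+\lambda)\big(|x-u_j|^2-|x-u_i|^2\big)+O\big((1+|x|)/n\big).$$
For large $\gamma$, each data point $x$ is therefore closer to its own mean than to any other, with a margin of $\gamma(1+|x|^2)/(2n)$ in squared distance. So $\hat\beta$ is a local minimum, and it lies in $U$ for large $n$.

Now reassign a set $I$ of at most $\nu$ points. With the centers held fixed, the cost rises by at least $\frac\gamma{2n}\sum_{x\in I}(1+|x|^2)$. Recomputing the means lowers it by $\sum_in_i'|\hat\beta_i'-\hat\beta_i|^2$, where primes denote the new sizes and means. By Cauchy–Schwarz, this is at most $\frac{C\nu}n\sum_{x\in I}(1+|x|^2)$. Thus $\hat\beta$ is $\nu$-optimal when $\gamma$ is large.

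Next we bound the measure of the good parameters that give the same $\hat\beta$. By (4), their trial centers lie within $O(n^{-1/2})$ of $\hat\beta$ and within $O(1/n)$ of $N_{\hat\beta}$. They also lie on the $p$-dimensional manifold $\{\beta+z:\beta\in\mathcal M,\ z\in F_\beta\text{ small}\}$. The tangent spaces of this manifold near $\hat\beta$ are within $o(1)$ of $N_{\hat\beta}^\perp$. These trial centers thus form a set of diameter $O(1/n)$.

After the rescaling of $z$, this set has $dv$-measure $O(n^{-p}n^{(p-m)/2})$. Consequently, the number of $\nu$-optimal local minima in $U$ is at least
$$c\,n^{(p+m)/2}\int_{\mathcal P}\mathbf 1\{v\text{ is good}\}\,dv.\tag{5}$$

**Step 2 (Smoothing).** Define
$$Z_n=\int_{\mathcal P}\chi_{1/\sqrt n}(W_n(v))\frac{\mathbf 1_{\mathcal A_n(v)}}{\mathbb P(\mathcal A_n(v))}\,dv,\qquad Z_{n,\eta}=\int_{\mathcal P}\chi_\eta(W_n(v))\,dv .$$
We claim that, for every $K$ and $\gamma$,
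$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb E(Z_n-Z_{n,\eta})^2=0.\tag{6}$$
It suffices to prove this over each of finitely many pieces of $\mathcal M$ of small diameter. On such a piece, Lemma 4 applies with $r=r_0$ to any two parameters $v=(\beta,z)$ and $v'=(\beta',z')$.

Let $X'$ be an independent copy of $X$. Since $\lambda_0$ is small and $f$ is locally bounded below, for $|\xi|,|\xi'|\le\lambda_0$ we have
$$1-|\mathbb Ee^{i\Lambda(X)}|^2=\mathbb E\big[1-\cos(\Lambda(X)-\Lambda(X'))\big]\ge c\,\mathcal E_{r_0}(\xi,\xi').\tag{7}$$
Hence, for $|\xi|,|\xi'|\le\lambda_0\sqrt n$,
$$\big|\mathbb E e^{i\langle\xi,W_n(v)\rangle+i\langle\xi',W_n(v')\rangle}\big|\le e^{-c\,\mathcal E_{r_0}(\xi,\xi')}.\tag{8}$$
Fourier inversion and Lemma 4 give, for all $\eta,\eta'\ge n^{-1/2}$,
$$\mathbb E\big[\chi_\eta(W_n(v))\,\chi_{\eta'}(W_n(v'))\big]\le C\,\Psi_p\big(Y(\beta,u_n(v'))\big).\tag{9}$$

Write $\mathbb EZ_n^2$, $\mathbb EZ_nZ_{n,\eta}$ and $\mathbb EZ_{n,\eta}^2$ as integrals over $(v,v')$. Each integrand is at most $c_\gamma^{-2}$ times the right side of (9). By the submersion property, the image of $dv'$ under $Y(\beta,u_n(\cdot))$ has a density bounded uniformly in $n$ and $\beta$. The three integrands are therefore uniformly integrable.

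To find their pointwise limits, fix a pair for which the vectors $Y_i(\beta,\beta')$ are distinct. Almost every pair has this property. For such a pair, $\mathcal E_{r_0}$ is positive definite uniformly in large $n$. The two sets (3) intersect in probability $o(1/n)$, so
$$\mathbb P(\mathcal A_n(v)\cap\mathcal A_n(v'))\sim\mathbb P(\mathcal A_n(v))\,\mathbb P(\mathcal A_n(v')).$$

Conditioned on one or both of these events, the data remain i.i.d., with a set of probability $O(1/n)$ removed. The removal lowers the right side of (7) by $O((|\xi|^2+|\xi'|^2)/n)$, so (8) still holds for large $n$. It also shifts the mean of $W_n$ by $o(1)$. Under each of these laws, the central limit theorem gives
$$(W_n(v),W_n(v'))\Rightarrow(W(v),W(v')),\qquad W(\beta,z)=\Xi(\beta)-H(\beta)z .$$

Let $\varrho$ be the Gaussian density of the limit. By dominated convergence in the Fourier integral, the three integrands converge respectively to
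$$\varrho(0,0),\qquad\int\varrho(0,y')\chi_\eta(y')\,dy',\qquad\iint\varrho(y,y')\chi_\eta(y)\chi_\eta(y')\,dy\,dy' .$$
All three are bounded by $C\Psi_p(Y(\beta,\beta'))$, and all tend to $\varrho(0,0)$ as $\eta\to0$. This proves (6).

**Step 3 (Passing to the local time).** For fixed $\eta$, the variables $Z_{n,\eta}$ are uniformly bounded, and their moments converge by the central limit theorem. Hence
$$Z_{n,\eta}\Rightarrow Z_{\infty,\eta}:=\int_{\mathcal P}\chi_\eta(W(v))\,dv .$$
Consider the event that $|(H|_{F_\beta})^{-1}\Pi_{F_\beta}\Xi(\beta)|\le K-1$ for all $\beta\in\mathcal M$. Its probability tends to one as $K\to\infty$. On this event, integration over $z$ gives
$$Z_{\infty,\eta}=\frac{L_\eta}{|\det(H|_{F_\beta})|}+o(1)\qquad(\eta\to0).$$
By symmetry, the determinant does not depend on $\beta$.

By Proposition 3 and (6), we can now choose $K$ and $\ell>0$ such that, for every $\gamma$ and all large $n$,
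$$\mathbb P(Z_n\ge\ell)\ge1-\delta/3 .$$

**Step 4 (Removing the tail of $\chi$).** Conditioned on $\mathcal A_n(v)$, the bound (8) with $\xi'=0$ holds uniformly in $v$ for large $n$, by part 1 of Lemma 4. Esseen's inequality [20] bounds the probability of any unit ball by a constant times the integral of the modulus of the characteristic function over $|\xi|\le\lambda_0$. It gives
$$\sup_y\mathbb P\big(|\sqrt nW_n(v)-y|\le1\ \big|\ \mathcal A_n(v)\big)\le Cn^{-p/2},$$
with $C$ independent of $\gamma$.

Since $\chi$ decays rapidly, we can choose $K'$, independently of $\gamma$, so that the part of $Z_n$ coming from $\sqrt n|W_n(v)|>K'$ has expectation at most $\delta\ell/6$. We then choose $\gamma$ as Step 1 requires. With probability at least $1-2\delta/3$, the good parameters contribute at least $\ell/2$ to $Z_n$. In that case their measure is at least $cn^{-p/2}$. Substituting into (5) proves Proposition 2. ∎

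### 6.3 Proof of Lemma 4

Choose a ball in the interior of each $\mathcal V_i(\beta)$, and a $(d-1)$-dimensional disc in the relative interior of each $\partial_{ij}(\beta)$. By symmetry, their sizes can be taken independent of $\beta$. Choose $R_0$ large and $r_0,\delta_0$ small, so that:

- all these sets lie well inside the ball of radius $R_0$;
- for both $u$ and $u'$, the $2r_0$-neighborhood of the ball $i$ meets only cell $i$, and that of the disc $ij$ meets only cells $i$ and $j$;
- near the disc $ij$, the corresponding bisectors of $u$ and $u'$ are within $r/10$ of each other.

Project the disc $ij$ onto the bisector of $u_i'$ and $u_j'$. Call the image $D_{ij}$, and write $\|\cdot\|_{ij}$ for the $L^2$ norm on it. Define the affine functions
$$\ell_i=\langle\xi_i,x-u_i\rangle,\qquad\ell_i'=\langle\xi_i',x-u_i'\rangle,\qquad\Lambda_i=\ell_i+\ell_i' .$$
On $\mathcal V_i(u)\cap\mathcal V_j(u')$ we have $\Lambda=\ell_i+\ell_j'$. We bound $\mathcal E_r$ from below using three families of pairs $(x,x')$.

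*Both points in one cell.* These pairs give $r^2|\nabla\Lambda_i|^2\le C\mathcal E_r$ for each $i$.

*Points on opposite sides of a boundary.* Take $x$ and $x'$ at distance between $r/5$ and $r/3$ from $D_{ij}$, on opposite sides. If $x_0$ is the projection of $x$ onto $D_{ij}$, then
$$\Lambda(x)-\Lambda(x')=\pm(\Lambda_i-\Lambda_j)(x_0)+O\big(r\max_l|\nabla\Lambda_l|\big).$$
Together with the first bound, this gives $r\|\Lambda_i-\Lambda_j\|_{ij}^2\le C\mathcal E_r$.

*One point between the two bisectors.* Since $u_i-u_j\perp R_\beta$, the sine of the angle between the bisectors is at least $c|Y_i-Y_j|$. The region between them therefore contains a cylinder of height $c|Y_i-Y_j|$, whose base is a subdisc of $D_{ij}$ of fixed radius.

On this cylinder, $\Lambda$ equals either $\Lambda_i+(\ell_j'-\ell_i')$ or $\Lambda_j+(\ell_i'-\ell_j')$. Take $x$ in the cylinder, and take $x'$ in the region where $\Lambda=\Lambda_i$ or $\Lambda=\Lambda_j$, respectively. It follows that the integral of $(\ell_i'-\ell_j')^2$ over the cylinder is at most $C\mathcal E_r$. Since $\int_0^\tau(b_0+b_1t)^2dt\ge\tau b_0^2/4$, we obtain $|Y_i-Y_j|\,\|\ell_i'-\ell_j'\|^2_{ij}\le C\mathcal E_r$.

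Combining the last two bounds,
$$C\mathcal E_r\ge r\sum_{i<j}\|(\ell_i-\ell_j)+(\ell_i'-\ell_j')\|_{ij}^2+Q(\xi'),\qquad Q(\xi')=\sum_{i<j}|Y_i-Y_j|\,\|\ell_i'-\ell_j'\|_{ij}^2.\tag{10}$$
By (2) and continuity, $\sum_{i<j}\|\ell_i-\ell_j\|^2_{ij}\ge c|\xi|^2$ on $E_u$, and likewise for $\xi'$. This proves part 1.

Integrate $e^{-\mathcal E_r}$ first in $\xi$ and then in $\xi'$. By (10), the determinants in parts 2 and 3 are at least $cr^p\det(Q|_{E_{u'}})$ and $cr^m\det(Q|_{T_{u'}})$, respectively. All eigenvalues of $Q$ on these spaces are at least $c\min_{i\ne j}|Y_i-Y_j|$. It remains to show that all but at most $h$ of them are at least $c|Y|$.

Join $i$ and $j$ when $|Y_i-Y_j|$ is at least half the diameter of $\{Y_1,\dots,Y_k\}$. This graph is connected, because every vertex is joined to an endpoint of a diameter. Let $\Pi'$ project onto the orthogonal complement of all the $u_i'-u_j'$. Since $\|\ell_i'-\ell_j'\|_{ij}\ge c|\Pi'(\xi_i'-\xi_j')|$, connectivity gives
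$$Q(\xi')\ge c|Y|\sum_{i<j}|\Pi'(\xi_i'-\xi_j')|^2 .$$
If $u'\in\mathcal M$, the last sum equals $k|\xi'|^2$ on the subspace $\{\Pi'\xi'=\xi',\ \xi'\mathbf 1=0\}$ of $E_{u'}$. This subspace has dimension $(k-1)(d-k+1)=p-h$. It meets $T_{u'}$ in dimension $(k-1)(D-k+1)\ge m-h$.

This proves the eigenvalue claim for $u'\in\mathcal M$. The eigenvalues of the last sum on $E_{u'}$ are continuous in $u'$, so the claim also holds near $\mathcal M$. ∎

### 6.4 Proof of Proposition 3

By part 3 of Lemma 4 with $r=r_0$, the density of $(V(\beta),V(\beta'))$ is at most $C\Psi_m(Y(\beta,\beta'))$ for nearby $\beta,\beta'$. Dominated convergence on small pieces of $\mathcal M$ shows that $L_\eta$ is Cauchy in $L^2$. We prove positivity in four steps.

**Step 1 ($V$ has a zero).** The map $\beta\mapsto-\frac12\min_i|X-\beta_i|^2$ is continuously differentiable in $L^2$. Its gradient along $\mathcal M$ is $\phi_\beta(X)$, where $\phi_\beta=\Pi_{T_\beta}\psi_\beta$. Hence the continuous field $V$ is almost surely the gradient of a $C^1$ function on the compact manifold $\mathcal M$. It vanishes at a maximizer $\beta^\circ$ of that function.

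**Step 2 (Decomposition into scales).** The function $\phi_\beta$ has mean zero and depends only on $\Pi_{\mathcal S^\perp}x$. We may therefore compute covariances under $\mathcal N(0,I_d)$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup, and put $r_i=2^{-i}r_0$. The operators $P_{r_i^2}$ increase to the identity. So we can realize $V$ as a sum $\sum_{i\ge0}U_i$ of independent Gaussian fields, such that $V_j=\sum_{i\le j}U_i$ has covariance $\mathbb E[\phi_\beta\otimes P_{r_j^2}\phi_{\beta'}]$.

If $(Z,Z')$ is a stationary Ornstein–Uhlenbeck pair at time lag $r^2$, then
$$\mathbb E[\Lambda(I-P_{r^2})\Lambda]=\tfrac12\mathbb E(\Lambda(Z)-\Lambda(Z'))^2\ge c\,\mathcal E_r.\tag{11}$$
The inequality holds because the joint density of the pair is at least $cr^{-d}$ on the region that defines $\mathcal E_r$.

We also have the upper bounds
$$\mathbb E|V(\beta)-V_i(\beta)|^2+\mathbb E|U_i(\beta)|^2\le Cr_i,\qquad\mathbb E|U_i(\beta)-U_i(\beta')|^2\le C|\beta-\beta'|^2/r_i.\tag{12}$$
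The first follows from the identity in (11), since $\phi_\beta$ is piecewise affine with jumps on finitely many hyperplanes.

For the second, put $\rho=|\beta-\beta'|$ and $\Delta=|\phi_\beta-\phi_{\beta'}|$. Then $\Delta\le C(1+|x|)(\rho+\mathbf 1_A)$, where $A$ is the set of $x$ within $C\rho|x|$ of a bisector of $\beta$. Under the kernel of $P_{r^2}$, each coordinate has density at most $C/r$. Hence $P_{r^2}\Delta\le C(\rho/r)(1+|x|)^2$, and $\mathbb E[\Delta\,P_{r^2}\Delta]\le C\rho^2/r$, as required.

**Step 3 (Infinitely many scales are favorable).** Write $\mathbb B(\beta,\rho)$ for a ball in $\mathcal M$, and define
$$M_i(\beta,\rho)=r_i^{-1/2}\sup_{\beta'\ne\beta''\in\mathbb B(\beta,\rho)}\Big(|U_i(\beta')|+\frac{|U_i(\beta')-U_i(\beta'')|}{(|\beta'-\beta''|/r_i)^{3/4}}\Big).$$
By (12), Kolmogorov's continuity criterion and Gaussian concentration, $\mathbb Ee^{M_i(\beta,2r_i)}\le C$ uniformly in $i$ and $\beta$. These variables are independent in $i$.

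Apply Markov's inequality to $\exp\sum_{i\le J}M_i(\beta,2r_i)$ at each of the $O(2^{mJ})$ points of an $r_J$-net. By the Borel–Cantelli lemma, there is a constant $K_0$ such that, almost surely, for all large $J$,
$$\sup_{\beta\in\mathcal M}\sum_{i\le J}M_i(\beta,r_i)\le K_0J.\tag{13}$$
In particular, $\sum_iU_i$ converges uniformly.

Since $V(\beta^\circ)=0$, for $\beta\in\mathbb B(\beta^\circ,r_j)$ we have
$$|V_j(\beta)|\le\sum_{i\le j}|U_i(\beta)-U_i(\beta^\circ)|+\sum_{i>j}|U_i(\beta^\circ)|\le\sqrt{r_j}\,\sum_i2^{-|i-j|/4}M_i(\beta^\circ,r_i).$$
By (13), the average of the last sum over $j\le J$ is at most $CK_0$ for large $J$. The sum is therefore at most a constant $K_1$ for infinitely many $j$.

Let $\mathcal G_j$ be the event that $|V_j|\le K_1\sqrt{r_j}$ on some ball of radius $\delta_0r_j/2$ whose center lies in a fixed countable dense subset of $\mathcal M$. This event belongs to $\mathcal F_j=\sigma(U_0,\dots,U_j)$. We have shown that, almost surely, $\mathcal G_j$ occurs infinitely often.

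**Step 4 (Each favorable scale gives a fixed chance).** Condition on $\mathcal F_j$ and suppose that $\mathcal G_j$ holds. Let $\mathbb B$ be the first ball that witnesses it. Put $r=r_j$ and $I_\eta=\int_{\mathbb B}\bar\chi_\eta(V)\le L_\eta$.

The remainder $V-V_j$ is independent of $\mathcal F_j$. By (11), (12) and Lemma 4, its covariance on $T_\beta$ lies between $crI$ and $CrI$. Its two-point density on $\mathbb B\times\mathbb B$ is at most $Cr^{-m/2}\Psi_m(Y)$. For small $\eta$, it follows that
$$\mathbb E[I_\eta\mid\mathcal F_j]\ge cr^{m/2},\qquad\mathbb E[I_\eta^2\mid\mathcal F_j]\le Cr^{-m/2}\iint_{\mathbb B\times\mathbb B}\Psi_m(Y(\beta,\beta'))\le Cr^m .$$
The last step uses the submersion property, and the fact that $\Psi_m$ is locally integrable and homogeneous of degree $-m/2$.

Apply the Paley–Zygmund inequality and let $\eta\to0$. This gives $\mathbb P(L>0\mid\mathcal F_j)\ge c$ on $\mathcal G_j$, with $c$ independent of $j$. By Lévy's zero–one law, these conditional probabilities converge almost surely to $\mathbf 1\{L>0\}$. Step 3 then forces $L>0$ almost surely. ∎

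## 7 Conclusion

The number of local minima of the empirical $k$-means objective is governed by the dimension of the population critical sets, regardless of their stability. For a Gaussian mixture in dimension $d\ge d_0$, the largest critical sets are orthogonal to the signal. Almost all local minima are therefore uninformative, at every separation.

Three questions remain. The exact exponent of $N_n$ for $k\ge3$ would be $m/2$ if the regular simplex were the only affinely independent stationary quantizer of a standard Gaussian. We also expect the rescaled count near $\mathcal M$ to converge in law to a multiple of $L$, but have not proved this. Finally, our asymptotics keep $d$ fixed, and they leave open the range between this regime and that of [9, 10].

## Appendix A: Proof of Theorem 2

**An exact formula.** Let $f_{i,\beta}$ be the density of $X-\beta_i$ given $X\in\mathcal V_i(\beta)$. Its mean is $\theta_i=g_i/\pi_i$. Write $\Gamma_i$ for its covariance.

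Fix a labelling of the data with class sizes $n_1,\dots,n_k\ge1$. It defines a local minimum exactly when each point lies in the interior of the Voronoi set of its class mean. In class $i$, change variables to the mean $\beta_i$ and $n_i-1$ of the deviations from it. The Jacobian is $n_i^d$. Integrating out the deviations gives $\pi_i^{n_i}f_{i,\beta}^{*n_i}(0)$, where $*$ denotes a convolution power.

Summing over labellings yields
$$\mathbb EN_n(U)=\int_U\iota_n(\beta)\,d\beta,\qquad\iota_n(\beta)=\mathbb E\prod_{i=1}^kn_i^d\,f_{i,\beta}^{*n_i}(0).\tag{14}$$
Here $(n_1,\dots,n_k)$ is multinomial with parameters $n$ and $\pi(\beta)$, and terms with an empty class are zero.

**Asymptotics of the intensity.** For $\beta\in\mathcal K$, the densities $f_{i,\beta}$ are uniformly bounded, have uniform exponential tails, and form a compact subset of $L^1$. Their characteristic functions are thus bounded in $L^2$, and bounded away from $1$ in modulus outside any neighborhood of zero. The local central limit theorem [21] therefore holds uniformly in $\beta$:
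$$\sup_y\big|N^{d/2}f_{i,\beta}^{*N}(N\theta_i+\sqrt Ny)-\varphi_{\Gamma_i}(y)\big|\to0\qquad(N\to\infty).\tag{15}$$
Here $\varphi_\Gamma$ is the centered Gaussian density with covariance $\Gamma$.

If a sum of $N$ terms vanishes, then one of its two halves deviates from its mean by at least $N|\theta_i|/2$. Apply Bernstein's inequality to that half, and the density bound from (15) to the other. This gives
$$f_{i,\beta}^{*N}(0)\le CN^{-d/2}e^{-cN|\theta_i|^2}.$$
In (14), the terms with some $n_i<n\pi_i/2$ contribute at most $Cn^{kd}e^{-cn}$. Since $g$ is bounded on $\mathcal K$, we conclude that
$$\iota_n(\beta)\le Cn^{kd/2}e^{-cn|g(\beta)|^2}.\tag{16}$$
This proves part 1. Moreover, (15) and $n_i/n\to\pi_i$ give, uniformly on $\mathcal K$,
$$n^{-kd/2}\iota_n(\beta)=\Big(\prod_i\pi_i^d\Big)\,\varphi_{\Gamma(\beta)}\big(\sqrt n\,g(\beta)\big)+o(1).$$

**Integration near $\mathcal C$.** On a small neighborhood of $\mathcal C$ we have $|g|\ge c\operatorname{dist}(\cdot,\mathcal C)$. Use the coordinates $\beta+z/\sqrt n$, with $\beta\in\mathcal C$ and $z\perp\ker H(\beta)$. Then $\sqrt n\,g(\beta+z/\sqrt n)\to-H(\beta)z$. By (16) and dominated convergence,
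$$n^{-j/2}\,\mathbb EN_n(U)\to\int_{\mathcal C}\prod_i\pi_i^d\int_{(\ker H)^\perp}\varphi_\Gamma(Hz)\,dz\,d\beta .$$
The inner integral equals $|\det'H|^{-1}$ times the density at zero of the projection of $\mathcal N(0,\Gamma)$ onto $\ker H$. This is the formula in part 2. ∎

## Appendix B: Proof of Lemma 2

Identify $\operatorname{span}\{\beta_i\}$ with $\mathbb R^k_0=\{x\in\mathbb R^k:\sum_ix_i=0\}$, so that $\beta_i=aPe_i$, where $P$ projects onto $\mathbb R_0^k$. The projection of $X$ onto this space is standard Gaussian. It is independent of the remaining coordinates, which have mean zero and covariance $I+\Sigma_*$.

The cell $\mathcal V_i$ is the set where $x_i$ is largest. By symmetry its centroid is a multiple of $Pe_i$, with $i$-th coordinate $\mu_k$. The centroid is therefore $\beta_i$, and $g(\beta)=0$. It follows that $T_\beta\subseteq\ker H$.

Lemma 1 gives $\beta B=0$, so by symmetry $\omega_{ij}=1/k^2$. Let $\mathbb E_{ij}$ denote expectation under the normalized restriction of $f$ to $\partial_{ij}$. Then (1) becomes
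$$\langle v,Hv\rangle=\frac1k\sum_i|v_i|^2-\frac1{k^2}\sum_{i<j}\mathbb E_{ij}\big(\langle v_i,x-\beta_i\rangle-\langle v_j,x-\beta_j\rangle\big)^2.\tag{17}$$
By independence, the components of $v$ in $\mathbb R^k_0$ and in its orthogonal complement decouple.

**Directions orthogonal to the simplex.** With $\bar v=\frac1k\sum_iv_i$, the form equals
$$|\bar v|^2-\frac1k\sum_i\langle v_i-\bar v,\Sigma_*(v_i-\bar v)\rangle .$$
Its kernel consists of the $v$ with $\bar v=0$ and all $v_i\perp\mathcal S$. These directions lie in $T_\beta$.

**Directions within the span of the simplex.** Write $v_i=y+Ae_i$, with $y\in\mathbb R_0^k$ and $A=PAP$. The form (17) is invariant under permutations. By Schur's lemma, it splits over four isotypic components:

1. antisymmetric $A$;
2. multiples of $P$;
3. symmetric $A$ with zero diagonal;
4. pairs $(y,A)$ with $A=P\operatorname{diag}(w)P$ and $w\in\mathbb R^k_0$, where we take $w=0$ if $k=2$.

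The first component lies in $T_\beta$. We show that the form is positive definite on the other three. On the second, the boundary terms vanish. For the last two we use the Brascamp–Lieb inequality [22]: a standard Gaussian restricted to a convex set has covariance at most the identity.

On the third component, the expression squared in (17) is $\sum_{l\ne i,j}(A_{li}-A_{lj})x_l$. Its coefficients sum to zero, so its mean vanishes by exchangeability. Its variance is at most $|A(e_i-e_j)|^2-2A_{ij}^2$. Summing over $i<j$ shows that the form is at least $|A|^2/k^2$.

On the fourth component, the expression squared in (17) is
$$(w_i-w_j)\big(x_i-a(k-2)/k\big)-a(y_i-y_j).$$
Put $\tau=a(k-2)/k-\mathbb E_{12}x_1$ and $\alpha=a^2/k$. We have $|A|^2=(k-2)|w|^2/k$, and the variance of $x_1$ on $\partial_{12}$ is at most $(k-2)/(2k)$. The form is therefore at least
$$|y|^2+\frac{k-2}{2k^2}|w|^2-\frac1k|\tau w+ay|^2 .$$
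For $k=2$ this is positive definite, since $\alpha=2/\pi<1$. For $k\ge3$, by Cauchy–Schwarz it suffices to show that
$$\alpha+\frac{2k\tau^2}{k-2}<1.\tag{18}$$

*Bounds on $\tau$.* Let $M$ be the maximum of $k$ independent standard normal variables, and let $\varphi,\Phi$ be the standard normal density and distribution function. Integration by parts gives
$$\mu_k=k(k-1)\int\varphi^2\Phi^{k-2},\qquad\mathbb EM^2=1+k(k-1)\int t\,\varphi^2\Phi^{k-2}\,dt .$$
The number $\mathbb E_{12}x_1$ is the mean of the density proportional to $\varphi^2\Phi^{k-2}$. It thus equals $(\mathbb EM^2-1)/\mu_k$, and
$$\tau=\frac{1-\operatorname{Var}M}{\mu_k}-\frac{\mu_k}{k-1}.$$

Let $c_j$ be the variance of the degree-$j$ Hermite component of $M$. Then $\sum_{j\ge1}c_j=\operatorname{Var}M$ and $\sum_jjc_j=\mathbb E|\nabla M|^2=1$. We have $c_1=1/k$. Since $\mathbb E[\nabla M\,Z^\top]=(a/k)P$, we also have $c_2=\mu_k^2/(2(k-1))$. Hence $c_2\le1-\operatorname{Var}M\le1-c_1-c_2$, which is equivalent to
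$$-\frac{\sqrt\alpha}2\le\sqrt k\,\tau\le\frac{1-3\alpha/2}{\sqrt\alpha}.\tag{19}$$

*Bounds on $\alpha$.* Cauchy–Schwarz applied to $\mu_k=\int_0^1\Phi^{-1}(t)(kt^{k-1}-1)\,dt$ gives $\alpha\le k/(2k-1)\le3/5$.

The normal hazard rate $\varphi/(1-\Phi)$ is convex [23]. Adding its values at $t$ and $-t$ gives $\varphi\ge\sqrt{8/\pi}\,\Phi(1-\Phi)$. Therefore
$$a=k^2\int\varphi^2\Phi^{k-2}\ge\sqrt{\frac8\pi}\,\frac k{k+1},$$
which yields $\alpha>2/(k+1)$ for $k\ge4$. The same inequality holds for $k=3$, where $\alpha=27/(16\pi)$.

*Proof of (18).* If $\tau\le0$, then by (19) the left side of (18) is at most $3\alpha/2<1$. If $\tau>0$, note that $\alpha>2/(k+1)$ means $(k-2)\alpha>2(1-3\alpha/2)$. By (19), the left side of (18) is then less than $\alpha+(1-3\alpha/2)<1$. ∎

## Appendix C: Proof of Lemma 3

Let $\mathbb P_n$ be the empirical measure. By the law of large numbers and the Vapnik–Chervonenkis inequalities, the following hold with probability tending to one:

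- $\int e^{|x|^2/4}\,d\mathbb P_n\le C_0$;
- $\mathbb P(A)\le2\mathbb P_n(A)+C(\log n)/n$ for every ball $A$;
- $\mathbb P_n(A)\le\mathbb P(A)+n^{-1/3}$ for every slab $A$.

Suppose the lemma fails. Then there are samples with these three properties, of sizes tending to infinity, and local minima of these samples that leave every compact subset of $\Omega$. Pass to a subsequence along which each center either converges or tends to infinity.

Jensen's inequality gives $\mathbb P_n(\mathcal V_i)\,e^{|\beta_i|^2/4}\le C_0$. Hence at least one center converges.

**Case 1: some center diverges.** Let $\beta_1$ have the smallest norm $R$ among the diverging centers, and let $A$ be the unit ball about $0.6\beta_1$. Eventually every point of $A$ is closer to $\beta_1$ than to any converging center. So $A$ is covered by the cells of the diverging centers, and $\mathbb P_n(A)\le kC_0e^{-R^2/4}$. For large $R$ we also have $\mathbb P(A)\ge e^{-R^2/5}$. Thus
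$$e^{-R^2/5}\le2kC_0e^{-R^2/4}+C(\log n)/n .$$
But $\mathbb P_n(\mathcal V_1)\ge1/n$ gives $e^{-R^2/5}\ge(C_0n)^{-4/5}$. Both terms on the right are then negligible compared with the left side, a contradiction.

**Case 2: all centers converge.** Then two or more centers share a limit. Their cells cover a fixed ball, so one of them, say $\mathcal V_1$, has empirical mass at least $c$. Let $\beta_2$ be another center with the same limit.

The data in $\mathcal V_1$ lie on one side of the bisector of $\beta_1$ and $\beta_2$, at mean distance $|\beta_1-\beta_2|/2\to0$ from it. By Markov's inequality, a slab of vanishing width has empirical mass at least $c/2$. This contradicts the third property. ∎
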